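# How many layers does an in-context update need? A short proof for linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can carry out learning algorithms on examples supplied in their input. Akyürek et al. (2023) established this for linear regression in dimension $d$: a constant-depth decoder can perform a gradient step with hidden size $O(d)$, and a Sherman–Morrison update with hidden size $O(d^2)$. We give a short proof of both theorems for the same architecture and input format. First, we show that two softmax heads multiply a residual by an inner product, even though the example and its label occupy different tokens. This gives the gradient step. Second, we show that layer normalization followed by three GeLU units divides by a squared norm. This gives the Sherman–Morrison update. Each construction has one layer, three heads and hidden size $O(d)$.

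## 1 Introduction

One explanation of **in-context learning** is that a transformer's forward pass runs a learning algorithm on its prompt. Theorems 1 and 2 of Akyürek et al. (2023) show that the standard architecture is capable of this. Their proofs write two regression updates as programs of nine and fourteen instructions, and realize each instruction by a layer. The realization takes eight lemmas, covering a general read–arithmetic–write operator, its parallel execution, and ways to exploit or bypass each nonlinearity. How much of this machinery do the theorems require?

This paper shows that it is enough to evaluate one layer directly. Given an example $(x,y)$ and a query $z$, the only nonlinear term in the gradient prediction is $(x^\top z)(w^\top x-y)$. A softmax over two tokens responds, to first order, to the *difference of their scores* times the *difference of their values*. For the tokens holding $x$ and $y$, these differences can be made $x^\top z$ and $w^\top x-y$. The closed-form prediction needs one more operation, division by $\lambda+\|x\|^2$. Up to a constant, this denominator is a variance, which layer normalization already computes.

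In Section 3, we turn these observations into one lemma and deduce both theorems. In Section 4, we check that nothing is lost: approximation on bounded inputs is unavoidable for any construction, and our layers can be stacked to process many examples. The complete proof of the two theorems is in Appendices A–C and uses only elementary calculus.

## 2 Preliminaries

The simplest earlier construction of a gradient step that we know is due to von Oswald et al. (2023). It uses one attention layer, with the softmax removed and with each example and its label in a single token. They handle separate tokens by an additional copying layer, and discuss recovering linear attention from softmax by using a second head to cancel the constant term. Giannou et al. (2023) also linearize the softmax in order to multiply, and He et al. (2025) find heads with opposite signs in trained models. We borrow this cancellation. What we add is that the softmax denominator itself pairs an example with its label, so the copying layer can be dropped.

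For ridge regression, Bai et al. (2023) run gradient descent with ReLU attention, at a depth that grows with the accuracy. Hagiwara (2026) obtains the one-dimensional least-squares solution from linear attention and layer normalization. The ideas of dividing with layer normalization and of multiplying with three GeLU units both come from Akyürek et al., who use them in separate layers. We let the two act in succession, so that neither nonlinearity has to be bypassed. Selecting positions by a quadratic score is a standard device (see, e.g., Barceló et al., 2024).

### 2.1 The transformer architecture

We use the decoder of Akyürek et al. A **layer** acts on columns $h_1,\dots,h_T\in\mathbb R^D$, where $D$ is the **hidden size**. Its $j$th **head** computes

$$
b_{j,t}=\sum_{s\le t}\operatorname{softmax}_s\!\big((W_j^Qh_t)^\top W_j^Kh_s\big)\,W_j^Vh_s .
$$

The score can thus be any bilinear form in $h_t$ and $h_s$. The output $h_t'$ of the layer is given by

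$$
u_t=h_t+W^F[b_{1,t};\dots;b_{m,t}],\qquad
h_t'=u_t+W_1\,\sigma\big(W_2\operatorname{LN}(u_t)\big).
$$

Here $\sigma$ is the GeLU, applied entrywise, and $\operatorname{LN}$ is layer normalization:

$$
\sigma(a)=\frac a2\Big(1+\operatorname{erf}\frac a{\sqrt2}\Big),\qquad
\operatorname{LN}(u)=\frac{u-\operatorname{mean}(u)}{\sqrt{\operatorname{Var}(u)}} .
$$

As in the original construction, inputs are padded with zeros and receive a fixed position embedding. We embed the $s$th input column $(\eta_s,\xi_s)\in\mathbb R\times\mathbb R^d$ as

$$
h_s=(\eta_s,\ \xi_s,\ 1,\ s,\ s^2,\ 0,\dots,0). \tag{1}
$$

### 2.2 Linear regression

An example $(x,y)$ and a query $z$ are presented in columns $t-2,t-1,t$ of the input:

$$
\begin{bmatrix}\cdots&0&y&0&\cdots\\ \cdots&x&0&z&\cdots\end{bmatrix}. \tag{2}
$$

The other columns are arbitrary. A learning rule turns the example into a weight vector $w'$, and the **prediction** is $w'^\top z$.

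Fix any bound $T$ on the input length and any bound $R$ on the norms of the input columns. Our weights depend on one large number $N$. We say that a transformer of a given size **computes** the prediction if, on every such input of the form (2), a fixed entry of output column $t$ is

$$
w'^\top z+O(N^{-2}).
$$

Constants in error terms may depend on $d,T,R$ and the fixed parameters of the learning rule, but not on the input or on $N$. The size of the transformer does not depend on $T$, $R$ or $N$.

The original theorems say that the entry equals the prediction. Their proofs use saturated softmaxes and Taylor expansions, so equality there also means arbitrary accuracy on bounded inputs at a fixed size. Proposition 1 shows that it has to be read this way.

## 3 What can a single layer implement?

### 3.1 Preliminaries

We need two operations from attention and one from the feed-forward block. We say that heads or GeLU units **yield** a quantity if it is a fixed linear combination of their outputs. The matrix $W^F$ or $W_1$ can then add it to any chosen rows.

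**Lemma 1.** *Let $h_1,\dots,h_T$ range over a bounded set, with each $h_s$ containing the entries $(1,s,s^2)$ and a block $\xi_s$ in fixed rows. Let $V$ be a fixed linear map. Let $a$ be either a fixed index or $t$ minus a fixed offset.*

- **copy:** *At each column $t$ with $1\le a\le t$, one head yields $Vh_a+O(e^{-N})$.*

- **prod:** *At each column $t$ with $1\le a<t$, two heads yield*
$$
\xi_t^\top(\xi_a-\xi_{a+1})\;V(h_a-h_{a+1})+O(N^{-2}).
$$

- **quot:** *Suppose the feed-forward block receives $u=(r,Nv,-Nv)$, where $r$, $v$ and $1/\|v\|$ are bounded. Suppose three fixed entries of $r$ hold a number $g$, the constant $1$ and the constant $0$. Then three GeLU units yield $g/\|v\|^2+O(N^{-2})$.*

### 3.2 Gradient descent

Fix an initial weight vector $w$, a step size $\alpha$ and a penalty $\lambda$. A gradient step on $(w^\top x-y)^2+\lambda\|w\|^2$ gives $w'=w-2\alpha\big((w^\top x-y)x+\lambda w\big)$. Its prediction is

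$$
w'^\top z=(1-2\alpha\lambda)\,w^\top z-2\alpha\,(x^\top z)(w^\top x-y). \tag{3}
$$

The first term is a `copy` and the second is a `prod`.

**Theorem 1.** *A transformer with one layer, three heads and hidden size $d+6$ computes the prediction (3).*

### 3.3 Closed-form regression

Let $\lambda>0$. The Sherman–Morrison update considered by Akyürek et al. is $w'=(\lambda I+xx^\top)^{-1}xy$. Since $(\lambda I+xx^\top)x=(\lambda+\|x\|^2)x$, its prediction is

$$
w'^\top z=\frac{y\,x^\top z}{\lambda+\|x\|^2}. \tag{4}
$$

The numerator is a `prod`. The denominator is the squared norm of $(x,\sqrt\lambda)$, a vector that `copy` can supply to `quot`.

**Theorem 2.** *A transformer with one layer, three heads, three GeLU units and hidden size $3d+8$ computes the prediction (4).*

**Discussion.** These statements imply Theorems 1 and 2 of Akyürek et al., with smaller sizes:

| Update | Original layers | Original hidden size | Layers here | Hidden size here |
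|---|---|---|---|---|
| Gradient step | 9 | $O(d)$ | 1 | $d+6$ |
| Sherman–Morrison | 14 | $O(d^2)$ | 1 | $3d+8$ |

With one layer, there are no intermediate results to erase and no errors to follow from layer to layer. The same weights work wherever the pattern (2) occurs. Like the original, the construction relies on large weights: accuracy $\varepsilon$ uses weights of size $O(1/\varepsilon)$.

Xing et al. (2024) prove a negative result for one attention layer when examples and labels are in separate tokens. It concerns many examples and a model without position embeddings, so it does not apply here.

## 4 Does the shorter proof give anything up?

**No construction is exact.** Neither the error term nor the bound on the inputs can be removed, at any depth or width.

**Proposition 1.** *Consider (3) with $\alpha\ne0$, or (4). Fix any transformer made of the layers in Section 2.1, with any linear embedding, position embeddings and biases. Fix also the other columns of (2). Then no output entry equals the prediction on a nonempty open set of triples $(x,y,z)$. If the transformer is defined on all inputs, the error of every entry is unbounded.*

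**The layers can be stacked.** Akyürek et al. observe that repeating their constructions handles several examples. Our layers never store $w'$, but they can also be repeated. Following von Oswald et al. (2023), we update each column's prediction in place of the weight vector.

**Proposition 2.** *On bounded inputs $(0,x_1),(y_1,0),\dots,(0,x_n),(y_n,0),(0,z)$, the following can be computed to any accuracy:*

*(a) the prediction after one gradient step on each example in turn, with $n+1$ layers and hidden size $d+6$;*

*(b) the ridge prediction from all $n$ examples, for $\lambda>0$, with $n$ layers and hidden size $O(d+n)$.*

## 5 Conclusion

Both regression updates fit in one standard transformer layer. A softmax over an example and its label supplies the product, and the feed-forward block supplies the quotient. These results concern what a layer can represent. Whether trained models use either mechanism is an empirical question that we have not studied.

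## Appendix A. Theorem 1

Use two zero rows in (1), and let $Vh_s=w^\top\xi_s+\eta_s$. On the input (2),

$$
Vh_t=w^\top z,\qquad V(h_{t-2}-h_{t-1})=w^\top x-y,\qquad \xi_t^\top(\xi_{t-2}-\xi_{t-1})=x^\top z .
$$

Apply `copy` with $a=t$ and `prod` with $a=t-2$. Add the results to the first zero row, with coefficients $1-2\alpha\lambda$ and $-2\alpha$ respectively, and set $W_1=0$. That row now holds (3) up to $O(N^{-2})$.

Every $u_s$ contains both a $1$ and a $0$, so layer normalization is defined in every column. ∎

## Appendix B. Theorem 2

Use $2+2(d+1)$ zero rows in (1), and take $a=t-2$. Apply `prod` with $Vh_s=-\eta_s$. Apply `copy` with $Vh_s=(\xi_s,\sqrt\lambda)$, which is linear because $h_s$ contains the entry $1$. They yield, respectively,

$$
g=y\,x^\top z+O(N^{-2}),\qquad v=(x,\sqrt\lambda)+O(e^{-N}).
$$

Let $W^F$ write these so that

$$
u_t=(\underbrace{0,\ z,\ 1,\ t,\ t^2,\ g,\ 0}_{r},\ Nv,\ -Nv).
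$$

Both $r$ and $v$ are bounded, and $\|v\|^2\ge\lambda/2$ for large $N$. Hence `quot` yields

$$
\frac g{\|v\|^2}+O(N^{-2})=\frac{y\,x^\top z}{\lambda+\|x\|^2}+O(N^{-2}),
$$

which $W_1$ adds to the last row of $r$. Again every $u_s$ contains both a $1$ and a $0$. ∎

## Appendix C. Lemma 1

### C.1 Attention: `copy` and `prod`

All heads use the values $Vh_s$. The score from column $t$ to column $s$ is

$$
-N(s-a)^2\quad\text{for copy},\qquad
\pm\frac2N\,\xi_t^\top\xi_s-N(s-a)(s-a-1)\quad\text{for the two prod heads}.
$$

The position terms are polynomials of degree at most two in each of $s$ and $t$. They are therefore bilinear in $(1,t,t^2)$ and $(1,s,s^2)$, so these are valid scores.

Let $S=\{a\}$ for `copy` and $S=\{a,a+1\}$ for `prod`. The position term vanishes on $S$ and is at most $-N$ at every other integer. The rest of the score is bounded. The total attention weight outside $S$ is thus $O(e^{-N})$, and restricting the softmax to $S$ changes the output by $O(e^{-N})$. This proves `copy`.

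For `prod`, put $c=\xi_t^\top(\xi_a-\xi_{a+1})$. The restricted softmax gives column $a$ the weight

$$
\frac1{1+e^{\mp2c/N}}=\frac{1\pm\tanh(c/N)}2,
$$

and gives the remaining weight to column $a+1$. The outputs $b_\pm$ of the two heads therefore satisfy

$$
N(b_+-b_-)=N\tanh(c/N)\,V(h_a-h_{a+1})+O(Ne^{-N}).
$$

Since $c$ is bounded, $N\tanh(c/N)=c+O(N^{-2})$. ∎

### C.2 The feed-forward block: `quot`

Let $\tau=\sqrt{\operatorname{Var}(u)}$. The blocks $Nv$ and $-Nv$ cancel in the mean of $u$, so that mean is bounded and

$$
\tau^2=\frac{2N^2}{D}\|v\|^2+O(1). \tag{5}
$$

In particular, $1/\tau=O(1/N)$.

Consider the three entries of $\operatorname{LN}(u)$ that come from $g$, $1$ and $0$. Subtracting the third from the first two removes the mean and leaves

$$
A=g/\tau,\qquad B=1/\tau .
$$

So $W_2$ can feed $A+B$, $A$ and $B$ to three GeLU units. These inputs are $O(1/N)$, and $\sigma(a)=a/2+a^2/\sqrt{2\pi}+O(a^4)$ near zero. Hence

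$$
\sigma(A+B)-\sigma(A)-\sigma(B)=\frac{2AB}{\sqrt{2\pi}}+O(N^{-4}).
$$

Multiply by $\sqrt{2\pi}\,N^2/D$. By (5), the result is

$$
\frac{2N^2g}{D\tau^2}+O(N^{-2})=\frac g{\|v\|^2}+O(N^{-2}).\qquad ∎
$$

## Appendix D. Proposition 1

Take any triple with $x\ne0$ and consider the line $(x,\ y+\theta,\ z+\theta x)$, $\theta\in\mathbb R$. On this line the prediction is a quadratic polynomial in $\theta$. Its leading coefficient, $2\alpha\|x\|^2$ or $\|x\|^2/(\lambda+\|x\|^2)$, is nonzero.

In contrast, every hidden entry is $O(1+|\theta|)$. Indeed, attention takes convex combinations, and the feed-forward term is bounded because $\|\operatorname{LN}(u)\|=\sqrt D$. This proves the second claim.

Now suppose that an output entry equals the prediction on an open set. Choose the triple in that set, so that equality holds for $\theta$ in an open interval $I$. We show, by induction through the network, that every hidden entry agrees on $I$ with a real-analytic function on $\mathbb R$ of size $O(1+|\theta|)$. This holds for the input and is preserved by attention.

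For the feed-forward term, let $c(\theta)$ be the analytic extension of $u-\operatorname{mean}(u)$. It does not vanish on $I$, so its zeros are isolated. Near a zero $\theta_0$, write $c=(\theta-\theta_0)^ke$, with $e$ analytic and $e(\theta_0)\neq0$. Then

$$
c/\|c\|=\operatorname{sign}(\theta-\theta_0)^k\,e/\|e\| .
$$

Starting from $I$, reverse the sign of $c/\|c\|$ on crossing each zero of odd order. This extends $\operatorname{LN}(u)=\sqrt D\,c/\|c\|$ from $I$ to a bounded analytic function on $\mathbb R$. Since $\sigma$ is analytic, the feed-forward term has such an extension too, which completes the induction.

By the identity theorem, the extension of the output entry equals the quadratic on all of $\mathbb R$. This contradicts its growth bound. ∎

## Appendix E. Proposition 2

Step $i$ uses one layer, which applies `prod` with the fixed index $a=2i-1$. After this step, only the columns $t>2i$ are needed. We first describe the updates without error terms.

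**Gradient descent.** Add a prediction row $p$ and a zero row. An initial layer uses `copy` to set $p_t=w^\top\xi_t$. Let $w_i$ be the $i$th iterate, with $w_0=w$, and suppose $p_t=w_{i-1}^\top\xi_t$ for $t>2i-2$. In particular $p_{2i}=0$. Using `prod` with $Vh_s=p_s+\eta_s$, and a `copy` of $p_t$, perform

$$
p_t\leftarrow p_t-2\alpha\lambda\,p_t-2\alpha\,(x_i^\top\xi_t)(w_{i-1}^\top x_i-y_i).
$$

The new value is $w_i^\top\xi_t$ for all $t>2i$, as required.

**Ridge regression.** We use the classical description of ridge regression as minimum-norm interpolation, and apply Gram–Schmidt. Enlarge the block $\xi$ to $\mathbb R^{d+n}$. Using the position embeddings, give it the initial values

$$
\phi_{2i-1}=(x_i,\sqrt\lambda\,e_i),\qquad \phi_{2i}=0,\qquad \phi_{2n+1}=(z,0),
$$

where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Start with $p=0$. At step $i$, put $q=\xi_{2i-1}$ and perform, for $t>2i$,

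$$
(\xi_t,p_t)\leftarrow(\xi_t,p_t)-\frac{q^\top\xi_t}{\|q\|^2}\,\big(q,\ p_{2i-1}-y_i\big). \tag{6}
$$

Let $E_i$ be the span of $\phi_1,\phi_3,\dots,\phi_{2i-1}$, and let $P_i$ be the orthogonal projection onto $E_i^\perp$. Let $\omega_i\in E_i$ be the vector with $\omega_i^\top\phi_{2j-1}=y_j$ for all $j\le i$. We claim that after step $i$,

$$
\xi_t=P_i\phi_t,\qquad p_t=\omega_i^\top\phi_t\qquad(t>2i).
$$

By induction, $q=P_{i-1}\phi_{2i-1}$. Its $e_i$ coordinate is $\sqrt\lambda$, so $\|q\|^2\ge\lambda$. The claim then follows from $q^\top\xi_t=q^\top\phi_t$ and the identities

$$
P_i=P_{i-1}-\frac{qq^\top}{\|q\|^2},\qquad
\omega_i=\omega_{i-1}+\frac{y_i-\omega_{i-1}^\top\phi_{2i-1}}{\|q\|^2}\,q .
$$

Let $X$ have rows $x_i^\top$ and let $Y=(y_1,\dots,y_n)^\top$. The vectors $\phi_1,\phi_3,\dots,\phi_{2n-1}$ have Gram matrix $XX^\top+\lambda I$, so the final value is the ridge prediction:

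$$
p_{2n+1}=z^\top X^\top(XX^\top+\lambda I)^{-1}Y=z^\top(X^\top X+\lambda I)^{-1}X^\top Y .
$$

To implement (6), obtain the numerators from `prod` with $Vh_s=(\xi_s,\ p_s+\eta_s)$, obtain $v=q$ from `copy`, and apply `quot` to each numerator. One further `copy`, with $a=t$, subtracts the previous contents of these scratch rows. The two blocks holding $\pm Nv$ always receive opposite writes, so they remain exact negatives of each other. The hidden size is $O(d+n)$.

**Errors.** In both constructions, the position rows and one zero row are never changed, so layer normalization is always defined. Choose $N$ separately for each layer, from first to last. Once the earlier layers are fixed, all columns lie in a bounded set. Lemma 1 then lets the next layer perform its update on the needed columns within any prescribed $\delta$, provided that $\|q\|^2\ge\lambda/2$ in the ridge case.

The exact updates involve only needed columns, and they are Lipschitz on a fixed neighborhood of the exact trajectories in which this proviso holds. For small $\delta$, induction keeps the computed values in that neighborhood and bounds the final error by $O(\delta)$. ∎
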